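# Sharp Limits of Variational Bayes for Ising Model Parameter Estimation: An Information Bound and the Critical Power 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Bhattacharya and Maiti estimate the inverse temperature $\beta>0$ and the field $B\ne0$ of an Ising model by fitting a Gaussian family in $(\log\beta,B)$ to a posterior built from the pseudo-likelihood. We study how far their contraction results can be strengthened. We work at every temperature, with nonnegative coupling matrices that have bounded, nondegenerate row sums, vanishing entries and diverging information $N_n$. This includes $d$-regular graphs with $1\ll d\ll n$, where $N_n=n/d$. We prove a local minimax lower bound for $\beta$ with an explicit constant, which is attained on nearly regular expanders. On regular expanders the pseudo-posterior has only half the variance that this bound permits. The factor two is the worst possible in the class: the pseudo-likelihood raised to the power $\alpha$ always gives asymptotically conservative credible intervals if and only if $\alpha\le1/2$. The bivariate normal variational interval for $\beta$ inherits this guarantee when $N_n\gg\sqrt n$, but its coverage tends to zero when $N_n\ll\sqrt n$. Mean-field coverage tends to zero when $N_n\ll n$. An example of bounded degree shows that the power $1/2$ can fail if the entries do not vanish.

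## 1. Introduction

The two-parameter Ising model describes dependent binary data on a known network. Its normalizing constant is hard to compute, so inference often uses the pseudo-likelihood. Kim, Bhattacharya and Maiti [14] combine the pseudo-likelihood with a prior and approximate the result by a mean-field (MF) or bivariate normal (BN) variational family. They study contraction around the true parameter and test the method on random regular graphs. Contraction leaves two questions open. Can another estimator be more accurate? Does the spread of the variational posterior measure its actual error?

Earlier work on a single observation is of two kinds. The first concerns rates [3, 5, 10]. In particular, Ghosal and Mukherjee [10] prove joint $\sqrt n$-consistency on irregular graphs and on graphs of bounded degree, and impossibility on dense Erdős–Rényi graphs. The second concerns limit laws and constants. Xu and Mukherjee [24] treat one parameter on dense regular graphs. Mukherjee, Bhowal, Chatterjee and Bhattacharya [17] obtain a sharp minimax constant for one parameter on subcritical inhomogeneous random graphs. Both papers assume zero field. Deb [7] proves a joint central limit theorem for the pseudo-likelihood estimator on dense irregular graphs, and marginal ones on nearly regular graphs, at the scale $\sqrt n$.

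Pseudo-posteriors are known to be miscalibrated in general [16]. Existing corrections estimate an adjustment from the data or by simulation [1, 19, 20]. The underdispersion of mean-field approximations in regular models is also well known [23]. We ask for the worst case over a whole class of networks, including those where the two parameters are only weakly identified.

*Methodological Contribution:* Under Assumptions 1–3 below, the square root of the pseudo-likelihood gives asymptotically conservative intervals at every temperature, and no larger power does so throughout the class. The BN interval for $\beta$ preserves this guarantee on $d$-regular graphs when $1\ll d\ll\sqrt n$. It loses all coverage when $\sqrt n\ll d\ll n$.

*Theoretical Contribution:* Under the same assumptions, we prove a lower bound with an explicit constant for estimating $\beta$ when $B$ is unknown. We also find the joint limit law of the variational Bayes estimator, with no irregularity condition. On nearly regular expanders the bound is attained. There the variance of the variational estimator can be improved by a factor of at most $9/8$, with equality on suitable Erdős–Rényi models.

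Section 2 describes the model and the procedures. Section 3 states the main results and Section 4 gives the extremal examples. The longer proofs are in the appendices.

## 2. Model and methods

### 2.1. Ising model

Let $A=A_n$ be a known symmetric $n\times n$ matrix with nonnegative entries and zero diagonal. We observe one vector $X\in\{-1,1\}^n$ from
$$
\mathbb P_\theta(X=x)\propto\exp\Big(\frac\beta2x^\top Ax+B\sum_ix_i\Big),\qquad\theta=(\beta,B).
$$
The true parameter $\theta_0=(\beta_0,B_0)$ has $\beta_0>0$ and $B_0\neq0$. The scaled adjacency matrix of a graph is its adjacency matrix divided by its average degree.

### 2.2. Pseudo-likelihood

With $m=AX$, the log pseudo-likelihood is, up to a constant,
$$
\ell(\theta)=\sum_i\{X_i(\beta m_i+B)-\log\cosh(\beta m_i+B)\}.
$$
We write $\hat\theta=(\hat\beta,\hat B)$ for its maximizer over $\mathbb R^2$.

### 2.3. Bayesian formulation

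As in [14], the prior density $p$ makes $\log\beta$ and $B$ independent standard normal variables. For a fixed $\alpha>0$, the pseudo-posterior is
$$
\Pi_\alpha(d\theta)\propto e^{\alpha\ell(\theta)}p(\theta)\,d\theta .
$$
The choice in [14] is $\alpha=1$.

### 2.4. Variational inference

The BN family consists of the laws under which $(\log\beta,B)$ is nondegenerate Gaussian. The MF family also requires independent coordinates. Let $Q^{\rm BN}_\alpha$ and $Q^{\rm MF}_\alpha$ minimize ${\rm KL}(Q,\Pi_\alpha)$ over these families, up to an additive $o(1)$. Our results concern these minimizers, whatever algorithm finds them.

Fix $z>0$ and let $\Phi$ be the standard normal distribution function. A *credible interval* is the equal-tailed interval of mass $2\Phi(z)-1$. Its *coverage* is the $\mathbb P_{\theta_0}$-probability that it contains the true value.

## 3. Main Theoretical Results

Let $R=A\mathbf 1$ be the vector of row sums, with average $\bar R$. Put
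$$
S_n=\sum_i(R_i-\bar R)^2,\qquad F_n=\sum_{i,j}A_{ij}^2,\qquad N_n=S_n+F_n .
$$

**Assumption 1 (Row sums).** For a constant $\gamma$, $\max_iR_i\le\gamma$ and $\bar R\ge1/\gamma$.

**Assumption 2 (Vanishing entries).** $a_n:=\max_{i,j}A_{ij}\to0$.

**Assumption 3 (Diverging information).** $N_n\to\infty$.

For scaled adjacency matrices, Assumption 2 says that the average degree diverges, which is the mean-field condition of [10]. Assumption 3 is much weaker than the irregularity condition $S_n\asymp n$ of [10, 14]. As printed, Assumptions 1 and 2(i) of [14] force $S_n\le\gamma\sum_iR_i=o(n)$, contrary to their Assumption 3. We therefore compare with the conditions of [10] from which theirs are drawn.

Let $\mu=\mathbb E_{\theta_0}X$ and define
$$
D={\rm diag}(1-\mu_i^2),\quad M=D^{1/2}AD^{1/2},\quad T=I-\beta_0M,\quad\Sigma=(D^{-1}-\beta_0A)^{-1}.
$$
Lemma A.2 shows that $\tau_n:=\beta_0\|M\|$ stays bounded away from $1$, so the inverse exists for large $n$. For $u\in\mathbb R^2$ let $w_u=u_1A\mu+u_2\mathbf 1$. Define three symmetric $2\times2$ matrices by
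$$
\begin{aligned}
u^\top H_nu&=w_u^\top Dw_u+u_1^2\,{\rm tr}(M^2T^{-1}),\\
u^\top V_nu&=w_u^\top D^{1/2}TD^{1/2}w_u+2u_1^2\,{\rm tr}(M^2),\\
u^\top\mathcal I_nu&=w_u^\top\Sigma w_u+\tfrac12u_1^2\,{\rm tr}(M^2T^{-2}).
\end{aligned}\tag{1}
$$
They play the roles of the curvature of $\ell$, the variance of its gradient, and the Fisher information. The scalars relevant to $\beta$ are
$$
h_n=\frac1{(H_n^{-1})_{11}},\quad\iota_n=\frac1{(\mathcal I_n^{-1})_{11}},\quad\kappa_n=h_n(H_n^{-1}V_nH_n^{-1})_{11},\quad\zeta_n=\frac{(H_n)_{12}^2}{(H_n)_{22}}.
$$
By Lemma A.2, $h_n\asymp\iota_n\asymp N_n$, $\kappa_n\asymp1$ and $\zeta_n\asymp n$. **Assumptions 1–3 are in force throughout this section.**

**Theorem 3.1 (Lower Bound).** *For all $\delta,L>0$ and every sequence of estimators $\tilde\beta_n$,*
$$
\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le\delta}\mathbb E_\theta\min\{\iota_n(\tilde\beta_n-\beta)^2,4L^2\}\ \ge\ \frac{L^2}{L^2+\pi^2}.
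$$

Letting $L\to\infty$ shows that no estimator has asymptotic variance below $1/\iota_n$ locally uniformly. The next theorem describes what the three posteriors achieve and what they report.

**Theorem 3.2 (Limit Law and Coverage).** *Let $Q$ be any of $\Pi_\alpha$, $Q^{\rm BN}_\alpha$, $Q^{\rm MF}_\alpha$.*

*(a) We have $\mathbb E_Q|\theta-\theta_0|^2=O_p(1/N_n)$ and*
$$
V_n^{-1/2}H_n(\mathbb E_Q\theta-\theta_0)\Rightarrow N(0,I_2).
$$
*In particular, $\mathbb E_Q\beta$ has asymptotic variance $\kappa_n/h_n$.*

*(b) The credible interval for $\beta$ has coverage $2\Phi\big(z\sqrt{h_n\omega_n/\kappa_n}\big)-1+o(1)$, where $\omega_n>0$ solves*
$$
\frac1\alpha=\begin{cases}h_n\omega_n&\text{for }\Pi_\alpha,\\ h_n\omega_n+\zeta_n\omega_n^2/\beta_0^2&\text{for }Q^{\rm BN}_\alpha,\\ h_n\omega_n+\zeta_n\omega_n&\text{for }Q^{\rm MF}_\alpha.\end{cases}\tag{2}
$$

*(c) Under $\Pi_\alpha$, the credible interval for $u^\top\theta$, $u\ne0$, has coverage*
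$$
2\Phi\Bigg(z\sqrt{\frac{u^\top H_n^{-1}u}{\alpha\,u^\top H_n^{-1}V_nH_n^{-1}u}}\Bigg)-1+o(1).
$$

The proof uses two lemmas, established in Appendix A.

**Lemma 3.3.** *$V_n^{-1/2}\nabla\ell(\theta_0)\Rightarrow N(0,I_2)$, and $-H_n^{-1/2}\nabla^2\ell(\theta_0)H_n^{-1/2}\to I_2$ in probability.*

**Lemma 3.4.** *With probability tending to one, $\hat\theta$ exists and is unique, and*
$$
H_n^{1/2}(\hat\theta-\theta_0)=H_n^{-1/2}\nabla\ell(\theta_0)+o_p(1).
$$
*Put $\Lambda(\theta)=\ell(\hat\theta)-\ell(\theta)$ and $q(\theta)=(\theta-\hat\theta)^\top H_n(\theta-\hat\theta)$. There are $c>0$ and $\delta_n\to0$ such that, with probability tending to one, $|\hat\theta-\theta_0|\le\delta_n$ and*
$$
\Lambda\ge c(\sqrt q-1),\qquad|\Lambda-q/2|\le\delta_n(q+q^{3/2})\quad\text{on }\mathbb R^2.\tag{3}
$$

**Sketch of proof of Theorems 3.1 and 3.2.** Along a curve of constant expected magnetization, the Fisher information is the derivative of the expected energy. First moments therefore determine its average, which is enough for the van Trees inequality.

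For Theorem 3.2, the pseudo-posterior lies on a straight ridge of length $N_n^{-1/2}$ and width $n^{-1/2}$. The ridge is curved in the coordinates $(\log\beta,B)$. A Gaussian can follow it only for a distance of order $n^{-1/4}$, and a product law only for a distance of order $n^{-1/2}$. Complete proofs are in Appendix B.

**Theorem 3.5 (The Factor Two).** *For all large $n$, $V_n\preceq2H_n$, and hence $\kappa_n\le2$. Moreover,*
$$
1\le\frac{\kappa_n/h_n}{1/\iota_n}\le\frac{(3+\tau_n)^2}{8(1-\tau_n^2)}.
$$

*Proof.* Since $\tau_n<1$, we have $T\preceq2I$. Since $M$ has nonnegative entries,
$$
{\rm tr}(M^2T^{-1})=\sum_{k\ge0}\beta_0^k\,{\rm tr}(M^{k+2})\ge{\rm tr}(M^2).
$$
Comparing the terms in (1) gives $V_n\preceq2H_n$.

For the second claim we follow the proof of the matrix Kantorovich inequality [15]. Let $(x_k,e_k)$ be the eigenpairs of $T$. Define a matrix-valued measure $\nu$ by placing the form $(e_k^\top D^{1/2}w_u)^2$ at $x_k$ and the form $u_1^2(e_k^\top Me_k)^2/x_k$ at $2x_k$. It is supported in $[a,b]=[1-\tau_n,2+2\tau_n]$, and
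$$
H_n=\int d\nu,\qquad V_n=\int x\,d\nu,\qquad\mathcal I_n=\int x^{-1}d\nu .
$$
Cauchy–Schwarz gives $V_n\succeq H_n\mathcal I_n^{-1}H_n$. Also $x+ab/x\le a+b$ on $[a,b]$, so
$$
H_n^{-1}V_nH_n^{-1}\preceq(a+b)H_n^{-1}-ab\,H_n^{-1}\mathcal I_nH_n^{-1}\preceq\frac{(a+b)^2}{4ab}\mathcal I_n^{-1}.
$$
The last step completes a square. Taking $(1,1)$ entries finishes the proof. ∎

It is familiar that the pseudo-likelihood counts each edge twice. On bipartite graphs, a bound by two also follows from Besag's coding [2] and Cauchy–Schwarz. The content of Theorem 3.5 is that neither odd cycles nor low temperature can increase this factor. Proposition 4.2 shows that they can when the degree is bounded.

**Corollary 3.6 (Critical Power and Variational Thresholds).** *Fix $\alpha>0$.*

*(i) Over all sequences satisfying Assumptions 1–3, all $\theta_0$ and all $u\neq0$, the smallest limit inferior of the coverage of the $\Pi_\alpha$-interval for $u^\top\theta$ is exactly*
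$$
2\Phi\big(z/\sqrt{2\alpha}\big)-1 .
$$
*Thus these intervals are always asymptotically conservative if and only if $\alpha\le1/2$.*

*(ii) The same holds for the BN interval for $\beta$, over the sequences with $N_n/\sqrt n\to\infty$. If $N_n/\sqrt n\to0$, its coverage tends to zero.*

*(iii) If $N_n/n\to0$, the coverage of the MF interval for $\beta$ tends to zero.*

*Proof.* The lower bound in (i) follows from Theorems 3.2(c) and 3.5. For BN, $x=h_n\omega_n$ solves $x+\zeta_nx^2/(\beta_0h_n)^2=1/\alpha$, and $\zeta_n/h_n^2\asymp n/N_n^2$. So $x\to1/\alpha$ or $x\to0$ in the two cases of (ii). For MF, $h_n\omega_n\asymp N_n/n$. Finally, regular expanders with $1\ll d\ll\sqrt n$ have $\kappa_n\to2$ by Proposition 4.1. They give equality in (i) and (ii). ∎

## 4. Examples

### 4.1. Expanders

We call $(A_n)$ a *nearly regular expander sequence* if
$$
\max_i|R_i-1|\to0,\qquad\|A-\mathbf 1\mathbf 1^\top/n\|\to0.\tag{4}
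$$
Let $t$ be the positive root of $t=\tanh(\beta_0t+|B_0|)$. Put $\mathsf s_n=t^2(1-t^2)S_n$ and $\mathsf f_n=(1-t^2)^2F_n$.

**Proposition 4.1.** *Under Assumptions 1–3 and (4),*
$$
h_n\sim\mathsf s_n+\mathsf f_n,\qquad\kappa_nh_n\sim\mathsf s_n+2\mathsf f_n,\qquad\iota_n\sim\mathsf s_n+\mathsf f_n/2 .
$$
*Hence the asymptotic variance of $\mathbb E_Q\beta$, divided by the lower bound, is*
$$
1+\frac{\mathsf s_n\mathsf f_n}{2(\mathsf s_n+\mathsf f_n)^2}+o(1)\le\frac98+o(1).
$$
*With $\bar X=n^{-1}\sum_iX_i$, the estimator*
$$
\check\beta=\hat\beta+\frac{\bar X\sum_iR_i\{X_i-\tanh(\hat\beta m_i+\hat B)\}}{(1-\bar X^2)\{2\bar X^2S_n+(1-\bar X^2)F_n\}}
$$
*satisfies $\sqrt{\iota_n}(\check\beta-\beta_0)\Rightarrow N(0,1)$, locally uniformly in $\theta_0$. So the constant in Theorem 3.1 is sharp as $\delta\to0$ and then $L\to\infty$.*

### 4.2. Performance Comparison

A random $d$-regular graph with $1\ll d\ll n$ has all nontrivial adjacency eigenvalues of order $O(\sqrt d)$ with high probability [4, 21]. It therefore satisfies (4), with $S_n=0$ and $F_n=n/d$.

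The graph $G(n,d/n)$ with $\log n\ll d\ll n$ satisfies (4) with high probability, by the scalar and matrix Bernstein inequalities [22]. Chebyshev's inequality gives $S_n\sim F_n\sim n/d$ in probability. Conditionally on the graph, we obtain the following limits.

| Graph | $\kappa_n$ | Variance over lower bound | Coverage of the 95% $\Pi_1$-interval for $\beta$ |
|---|---|---|---|
| Random regular | $2$ | $1$ | $2\Phi(1.96/\sqrt2)-1\approx0.834$ |
| Erdős–Rényi | $2-t^2$ | $1+t^2(1-t^2)/2$ | $2\Phi(1.96/\sqrt{2-t^2})-1$ |

On random regular graphs, the type simulated in [14], the variational point estimate is thus asymptotically optimal, while its credible interval is too short. On Erdős–Rényi graphs the variance ratio is $9/8$ when $t^2=1/2$.

### 4.3. Irregular graphs

The power $1/2$ remains critical under the irregularity condition $S_n\asymp n$. Take the complete bipartite graph with sides of sizes $\sim\varrho n$ and $\sim(1-\varrho)n$, where $0<\varrho<1/2$. Here $F_n=O(1)$, so the traces in (1) are negligible.

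The vectors that are constant on each side form a plane. It is invariant under $T$, and $T$ has trace $2$ on it. For $u=h_nH_n^{-1}(1,0)^\top$, the vector $D^{1/2}w_u$ lies in this plane and is orthogonal to $D^{1/2}\mathbf 1$. Hence
$$
\kappa_n=\frac{u^\top V_nu}{u^\top H_nu}=1+\beta_0\frac{\mathbf 1^\top DAD\mathbf 1}{{\rm tr}D}+o(1)\ge1+\beta_0(1-\max_i\mu_i^2)^2-o(1).
$$
Take $\beta_0=1$ and $B_0>0$. By (5) below, $y=\max_i\mu_i$ satisfies $y\le\tanh(y/(2\varrho)+B_0)+o(1)$. So $\liminf_n\kappa_n\to2$ as $\varrho\uparrow1/2$ and $B_0\downarrow0$.

### 4.4. Bounded degree

**Proposition 4.2.** *There are a finite connected graph $G$, a parameter $\theta_0$ with $\beta_0,B_0>0$, and a linear function of $\theta$ with the following property. On disjoint unions of copies of $G$, with the scaled adjacency matrix, the $\Pi_{1/2}$-interval for that function has limiting coverage strictly below $2\Phi(z)-1$.*

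These matrices satisfy Assumptions 1 and 3. So Assumption 2 cannot be dropped from Corollary 3.6(i).

## 5. Conclusion

Under Assumptions 1–3, the estimator of [14] is within an explicit constant factor of the information bound. Its credible intervals face two separate obstacles. The pseudo-likelihood can understate the variance by a factor of two, which the power $1/2$ repairs. The variational families lose all coverage when $N_n\ll\sqrt n$ (BN) or $N_n\ll n$ (MF), which no fixed power repairs.

We have proved attainment of the lower bound only under (4). The critical power for graphs of bounded degree remains open.

## Appendix A

### A.1. Preliminary notations and Lemmas

By spin-flip symmetry we take $B_0>0$. Constants $c,C$ depend only on $\gamma$, $\alpha$ and a compact subset of $(0,\infty)^2$ containing $\theta_0$. All estimates are uniform on that set, so $\theta_0$ may vary with $n$ inside it. We take $n$ large. The Euclidean, operator, Frobenius and $L^p(\mathbb P_{\theta_0})$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. Put
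$$
b_i=\tanh(\beta_0m_i+B_0),\quad v_i=1-b_i^2,\quad\xi=X-b,\quad Y=X-\mu,\quad Z=AY.
$$
Let $P=I-\mathbf 1\mathbf 1^\top/n$ and $\sigma_i^2=\sum_jA_{ij}^2\le\gamma a_n$. Note that $\|A\|\le\gamma$, $N_n\le Cn$ and $\sum_i\sigma_i^4\le\gamma a_nF_n$.

We use three classical facts about ferromagnets with nonnegative site fields:

- The mean $\mathbb EX_i$ is nondecreasing in the couplings (Griffiths [12]).
- Increasing functions have nonnegative covariance (FKG [9]).
- All second derivatives of $\mathbb EX_i$ in the fields are nonpositive (GHS [13]).

Using GHS to bound variances is standard; see [18] for a statistical application. Linearizing around the mean-field equation follows the approach of [8].

**Lemma A.1.** *We have $\tanh B_0\le\mu_i\le\tanh(\beta_0\gamma+B_0)$ and $\sum_j{\rm Cov}(X_i,X_j)\le1/B_0$. For every $w\in\mathbb R^n$, $\|w^\top Y\|_4\le C|w|$.*

*Proof.* The bounds on $\mu_i$ follow from Griffiths' inequality and $\mu_i=\mathbb Eb_i$.

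Suppose that all site fields are at least $a>0$. Under a common shift $s\ge-a$ of the fields, $\mathbb EX_i$ is concave in $s$ and takes values in $[0,1]$. Its derivative at $0$, which is $\sum_j{\rm Cov}(X_i,X_j)$, is therefore at most $1/a$. The covariances are nonnegative, so the covariance matrix has norm at most $1/a$.

If $|w|=1$ and $|\lambda|\le B_0/2$, the fields $B_0+\lambda w_i$ are at least $B_0/2$. Integrating the variance bound twice gives $\log\mathbb Ee^{\lambda w^\top Y}\le\lambda^2/B_0$, which bounds the fourth moment. ∎

**Lemma A.2.**

*(a) There are a deterministic vector $e$ and a random vector $r$, with $|e_i|+\|r_i\|_2\le C\sigma_i^2$, such that*
$$
{\rm artanh}\,\mu=\beta_0A\mu+B_0\mathbf 1+e,\qquad Y=\xi+\beta_0DAY+r.\tag{5}
$$
*Also $\|b_i-\mu_i\|_4+\|v_i-D_{ii}\|_4\le C\sigma_i$.*

*(b) $\tau_n\le1-c$. Hence $cI\preceq\Sigma\preceq CI$ and $Y=\Sigma D^{-1}(\xi+r)$.*

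*(c) $|P\mu|^2\le CN_n$. With $\bar m=\mathbf 1^\top A\mu/n$, each form in (1) is of exact order*
$$
\|u\|_n^2:=N_nu_1^2+n(u_2+\bar mu_1)^2\ \ge\ cN_n|u|^2 .
$$
*Moreover, $(H_n)_{12}\asymp(H_n)_{22}\asymp n$.*

*Proof.* (a) Let $x_i=\beta_0(A\mu)_i+B_0$. Taylor's formula gives
$$
b_i=\tanh x_i+\beta_0\,{\rm sech}^2(x_i)Z_i+O(Z_i^2),
$$
and $\|Z_i\|_4\le C\sigma_i$ by Lemma A.1. Taking expectations gives $\mu_i=\tanh x_i+O(\sigma_i^2)$. Consequently $r_i:=b_i-\mu_i-\beta_0D_{ii}Z_i=O(Z_i^2+\sigma_i^2)$. All claims in (a) follow.

(b) Let $D'$ be any diagonal matrix with $0<D'_{ii}\le\mu_i/{\rm artanh}\,\mu_i$. Concavity of $\tanh$ on $[0,\infty)$ shows that $D$ is one. Since $|e_i|\le B_0/2$, (5) gives
$$
(\beta_0D'A\mu)_i\le\mu_i\Big(1-\frac{B_0+e_i}{{\rm artanh}\,\mu_i}\Big)\le(1-c)\mu_i .
$$
The matrix $\beta_0D'A$ is nonnegative and $\mu$ is positive, so its spectral radius is at most $1-c$. By similarity,
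$$
\beta_0\|D'^{1/2}AD'^{1/2}\|\le1-c.\tag{6}
$$

(c) Let $t'>0$ solve $t'=\tanh(\beta_0\bar Rt'+B_0)$. Let $D'_{ii}\ge c$ be the slope of the chord of $\tanh$ between ${\rm artanh}\,t'$ and ${\rm artanh}\,\mu_i$. By concavity, this $D'$ satisfies the condition in (b). Now (5) gives
$$
(D'^{-1}-\beta_0A)(\mu-t'\mathbf 1)=\beta_0t'PR+e,
$$
so $|P\mu|\le C\sqrt{N_n}$ by (6).

Since $\tanh$ is 1-Lipschitz, (5) also gives $|P\mu|\le\beta_0|PA\mu|+|e|$. Let $\bar\mu$ be the average of the $\mu_i$. Insert the two bounds on $|P\mu|$ in
$$
PA\mu=\bar\mu PR+PAP\mu.\tag{7}
$$
They give $|PA\mu|\le C\sqrt{N_n}$ and $\sqrt{S_n}\le C(|PA\mu|+|e|)$, respectively. Hence $|PA\mu|^2+F_n\asymp N_n$.

By (b), each form in (1) is of order
$$
|w_u|^2+u_1^2F_n=u_1^2(|PA\mu|^2+F_n)+n(u_2+\bar mu_1)^2 .
$$
Finally, $(H_n)_{12}=\mathbf 1^\top DA\mu$ and $(H_n)_{22}={\rm tr}D$ are of order $n$ by Assumption 1 and Lemma A.1. ∎

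Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Suppose that $g_i$ does not depend on $x_i$, and let $W=\sum_ig_i\xi_i$. Conditioning on the other spins gives
$$
\mathbb E[Wf]=\sum_i\mathbb E[g_iv_i\,\partial_if].\tag{8}
$$
This is the conditional centering device of [5, 6, 7].

Now take $g=w+UY$, with $w$ and $U$ deterministic and $U$ of zero diagonal. The product rule $\partial_i(ff')=f\partial_if'+f'\partial_if-2x_i\,\partial_if\,\partial_if'$ gives
$$
\partial_iW=g_i+(U^\top\xi)_i-\sum_jg_j\,\partial_ib_j+2X_i\sum_jU_{ji}\,\partial_ib_j.\tag{9}
$$
Here $0\le\partial_ib_j\le\beta_0A_{ij}$ and $\partial_ib_j=\beta_0A_{ij}(v_j+O(a_n))$.

**Lemma A.3.**

*(a) In this setting, $\mathbb EW^2+\sum_i\mathbb E(\partial_iW)^2\le C(|w|^2+\|U\|_F^2)$.*

*(b) Let $U$ be any deterministic matrix with $\|U\|_F^2+\sum_i|U_{ii}|\le CF_n$. Then $\xi^\top UY={\rm tr}(DU)+o(N_n)$ in $L^1$.*

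*(c) Let $K$ be deterministic with $\|K\|\le C$. Then, in $L^1$,*
$$
Z^\top KZ={\rm tr}(\Sigma AKA)+o(N_n),\qquad Y^\top AY={\rm tr}(\Sigma A)+o(N_n).
$$

*Proof.* (a) For $U=0$, (8) and (9) give $\mathbb E(w^\top\xi)^2\le C|w|^2$. Hence $\mathbb E|U^\top\xi|^2\le C\|U\|_F^2$ for general $U$. Lemma A.1 gives $\mathbb E|g|^2\le C(|w|^2+\|U\|_F^2)$. As vectors indexed by $i$, the last two terms of (9) have squared norms at most $C|g|^2$ and $Ca_n\|U\|_F^2$. This bounds $\sum_i\mathbb E(\partial_iW)^2$. Then (8) with $f=W$ bounds $\mathbb EW^2$.

(b) By (a), the off-diagonal part of $U$ contributes $O(\sqrt{F_n})$ in $L^2$. For the diagonal part,
$$
\xi_iY_i=v_i-(b_i+\mu_i)\xi_i=D_{ii}-2\mu_i\xi_i+O_{L^1}(\sigma_i).
$$
Using (a) again, the total error is $O(\sqrt{F_n}+\sqrt{a_n}F_n)=o(N_n)$.

(c) By Lemma A.2(b), both forms equal $(\xi+r)^\top UY$, with
$$
U=D^{-1}\Sigma AKA\qquad\text{or}\qquad U=D^{-1}\Sigma A=A+\beta_0A\Sigma A .
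$$
Both matrices satisfy the hypothesis of (b), because $A_{ii}=0$ and $\sum_i|(K_1K_2)_{ii}|\le\|K_1\|_F\|K_2\|_F$. Finally, $\mathbb E|r^\top UY|\le C\sqrt{a_n}F_n$ by Cauchy–Schwarz. ∎

### A.2. Technical details of Lemma 3.3

Let $g=w+u_1Z$ and $W=\sum_ig_i\xi_i$, where $w$ and $u_1$ are deterministic with
$$
|w|\le C,\qquad\max_i|w_i|\to0,\qquad|u_1|\le CN_n^{-1/2}.
$$
Then $\max_i|g_i|\to0$ uniformly in $X$. Lemmas A.1 and A.2(a) give
$$
\sum_i\mathbb E[(v_i-D_{ii})^2g_i^2]\le Ca_n.\tag{10}
$$
For a symmetric $K$ of bounded norm, $u_1w^\top KZ\to0$ in $L^2$. So Lemma A.3(c) gives
$$
g^\top Kg=w^\top Kw+u_1^2\,{\rm tr}(\Sigma AKA)+o_{L^1}(1).\tag{11}
$$
Taking $K=D$ and using (10),
$$
\sum_iv_ig_i^2=w^\top Dw+u_1^2\,{\rm tr}(M^2T^{-1})+o_{L^1}(1).\tag{12}
$$

By (9) and (10), the vector $(\partial_iW)_i$ equals $g+u_1A\xi-\beta_0ADg$, up to an error of mean squared norm $O(a_n)$. Therefore
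$$
\Gamma:=\sum_iv_ig_i\,\partial_iW=g^\top D^{1/2}TD^{1/2}g+u_1w^\top DA\xi+u_1^2\,\xi^\top ADAY+o_{L^1}(1).
$$
Apply (11) to the first term, Lemma A.3(a) to the second and Lemma A.3(b) to the third. Since $M$ and $T$ commute, we get $\Gamma=s_n^2+o_{L^1}(1)$, where
$$
s_n^2=w^\top D^{1/2}TD^{1/2}w+2u_1^2\,{\rm tr}(M^2).
$$

Let $\varphi(\lambda)=\mathbb Ee^{\mathrm i\lambda W}$. By (8) and Taylor's formula, uniformly for $|\lambda|\le1$,
$$
\varphi'(\lambda)=-\lambda\,\mathbb E[\Gamma e^{\mathrm i\lambda W}]+O\Big(\sum_i\mathbb E[|g_i|(\partial_iW)^2]\Big)=-\lambda s_n^2\varphi(\lambda)+o(1).
$$
Solving this equation gives
$$
\mathbb Ee^{\mathrm iW}=e^{-s_n^2/2}+o(1).\tag{13}
$$

If $\|u\|_n\le C$, the choice $w=w_u$ is admissible and gives $g_i=u_1m_i+u_2$. Then $W=u^\top\nabla\ell(\theta_0)$ and $\sum_iv_ig_i^2=-u^\top\nabla^2\ell(\theta_0)u$. For fixed $x\in\mathbb R^2$, take $u=H_n^{-1/2}x$ in (12) and $u=V_n^{-1/2}x$ in (13). This proves the lemma. ∎

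### A.3. Technical details of Lemma 3.4

Write $\hat H=-\nabla^2\ell$. Since $|(\log{\rm sech}^2)'|\le2$ and $|m_i|\le\gamma$, we have for all $\theta,\theta'$
$$
e^{-C|\theta-\theta'|}\hat H(\theta')\preceq\hat H(\theta)\preceq e^{C|\theta-\theta'|}\hat H(\theta'),\qquad\hat H(\theta)\preceq C\hat H(\theta_0).\tag{14}
$$
The smallest eigenvalue of $H_n$ diverges. So Lemma 3.3 and (14) give, uniformly for bounded $x$,
$$
\ell(\theta_0+H_n^{-1/2}x)-\ell(\theta_0)=x^\top H_n^{-1/2}\nabla\ell(\theta_0)-|x|^2/2+o_p(1).
$$
The maximizer of this quadratic is $O_p(1)$. With probability tending to one, the left side is larger at that point than on any fixed small circle around it. Strict concavity then gives the existence, uniqueness and expansion of $\hat\theta$.

With $\Delta=\theta-\hat\theta$,
$$
\Lambda(\theta)=\int_0^1(1-x)\,\Delta^\top\hat H(\hat\theta+x\Delta)\Delta\,dx .
$$
By (14) and Lemma 3.3, with probability tending to one,
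$$
\Lambda\ge\frac{cq}{1+|\Delta|},\qquad|\Lambda-q/2|\le(o(1)+C|\Delta|)\,q\quad\text{on }\mathbb R^2 .
$$
Now (3) follows from $|\Delta|\le C\sqrt{q/N_n}$ and $q/(1+\sqrt q)\ge\sqrt q-1$. ∎

## Appendix B

### B.1. Proof of Theorem 3.1

*Step 1: a curve of constant magnetization.* Let $\mathcal E=X^\top AX/2$ and $\mathcal M=\sum_iX_i$. Define a smooth curve $\theta(s)=(\beta_0+s,B(s))$ by $\mathbb E_{\theta(s)}\mathcal M=\mathbb E_{\theta_0}\mathcal M$. A subscript $s$ denotes evaluation at $\theta(s)$. We have
$$
B'(s)=-{\rm Cov}_s(\mathcal E,\mathcal M)/{\rm Var}_s\mathcal M .
$$
The functions $\gamma\mathcal M\pm\mathcal E$ are increasing, so FKG gives $|B'|\le\gamma$. For $|s|$ below a small constant, the curve therefore stays in a compact subset of $(0,\infty)^2$. There FKG and Lemma A.1 give
$$
\Big|\frac d{ds}\mathbb E_sX_i\Big|\le2\gamma\,{\rm Cov}_s(X_i,\mathcal M)\le C .
$$
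The Fisher information of the curve is
$$
j(s)={\rm Var}_s(\mathcal E+B'\mathcal M)=\frac d{ds}\mathbb E_s\mathcal E .
$$

*Step 2: the expected energy.* Choose $f=A\mu-k\mathbf 1$ with $\mathbf 1^\top\Sigma f=0$. Minimizing the third form in (1) over $u_2$, with $u_1=1$, shows that
$$
\iota_n=f^\top\Sigma f+\tfrac12{\rm tr}(A\Sigma A\Sigma).
$$
In particular $|f|^2\le CN_n$. We claim that, for small fixed $s$,
$$
\mathbb E_s\mathcal E-\mathbb E_0\mathcal E=s\,\iota_n+O(s^2N_n)+o(N_n).\tag{15}
$$
By Lemma A.3(c), $2\mathbb E_s\mathcal E=\mu_s^\top A\mu_s+{\rm tr}(A\Sigma_s)+o(N_n)$. We treat the two terms in turn.

Let $\Delta=\mu_s-\mu$. Then $\mathbf 1^\top\Delta=0$ and $\max_i|\Delta_i|\le C|s|$. Subtracting the two versions of (5) gives, for some scalar $k'$,
$$
\Sigma^{-1}(\Delta-s\Sigma f)=k'\mathbf 1+\rho,\qquad|\rho|\le C|s||\Delta|+o(\sqrt{N_n}).
$$
Take the inner product with $\Delta-s\Sigma f$, which is orthogonal to $\mathbf 1$. This yields $|\Delta-s\Sigma f|\le C|\rho|$. For small $s$ it follows that
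$$
|\Delta|\le(C|s|+o(1))\sqrt{N_n},\qquad|\Delta-s\Sigma f|\le(Cs^2+o(1))\sqrt{N_n}.
$$
Hence
$$
\mu_s^\top A\mu_s-\mu^\top A\mu=2f^\top\Delta+O(|\Delta|^2)=2s\,f^\top\Sigma f+O(s^2N_n)+o(N_n).
$$

Next, $\Sigma_s-\Sigma=\Sigma_s(sA+D^{-1}-D_s^{-1})\Sigma$, which has norm $O(|s|)$. Therefore
$$
{\rm tr}(A\Sigma_s)-{\rm tr}(A\Sigma)=s\,{\rm tr}(A\Sigma A\Sigma)+O(s^2F_n)+O\Big(\sum_i|\Delta_i|\,|(\Sigma A\Sigma_s)_{ii}|\Big).
$$
Substitute $\Sigma=D+\beta_0DA\Sigma$ and $\Sigma_s=D_s+(\beta_0+s)\Sigma_sAD_s$. This shows that $\Sigma A\Sigma_s=DAD_s+DAKAD_s$ with $\|K\|\le C$. Since $A_{ii}=0$, its $i$th diagonal entry is $O(\sigma_i^2)$. The last error term is thus at most $C|\Delta|\sqrt{a_nF_n}=o(N_n)$. This proves (15).

*Step 3: the van Trees inequality.* Fix a small $\eta>0$ such that $|\theta(s)-\theta_0|\le\delta$ for $|s|\le\eta$. By (15),
$$
\int_{-\eta}^\eta j(s)\,ds\le2\eta\,\iota_n(1+C\eta+o(1)).
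$$
Let $\epsilon=L/\sqrt{\iota_n}\to0$. The density $\phi(x)=\epsilon^{-1}\cos^2(\pi x/2\epsilon)$ on $[-\epsilon,\epsilon]$ has Fisher information $\pi^2/\epsilon^2$. Averaging over centers in $[-\eta+\epsilon,\eta-\epsilon]$, we find $s_n$ with
$$
\int j(s)\phi(s-s_n)\,ds\le\iota_n(1+C\eta+o(1)).
$$

The van Trees inequality [11] bounds the Bayes squared error below by the reciprocal of the mean Fisher information plus the information of the prior. Under the prior $\phi(\cdot-s_n)$, every estimator of $\beta$ therefore has Bayes squared error at least
$$
\iota_n^{-1}\big(1+C\eta+\pi^2/L^2+o(1)\big)^{-1}.
$$
Apply this to the projection of $\tilde\beta_n$ onto $\beta_0+s_n+[-\epsilon,\epsilon]$. On the support of the prior, its error is at most $\min(|\tilde\beta_n-\beta|,2\epsilon)$. Let $n\to\infty$ and then $\eta\to0$. ∎

### B.2. Proof of Theorem 3.2

We work on the event in Lemma 3.4.

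*The pseudo-posterior.* In the variable $x=H_n^{1/2}(\theta-\hat\theta)$, the density of $\Pi_\alpha$ is proportional to $e^{-\alpha\Lambda}p(\theta)/p(\theta_0)$. The prior density is bounded and continuous. By (3), this function converges pointwise to $e^{-\alpha|x|^2/2}$ and is bounded by $Ce^{-c|x|}$. So the law of $x$ converges to $N(0,I_2/\alpha)$ in total variation and in its first two moments. With Lemmas 3.3 and 3.4, this proves all claims about $\Pi_\alpha$.

*The variational objective.* Represent a BN law by
$$
\log\beta=\nu+s\varepsilon_1,\qquad B=\nu'+\rho\varepsilon_1+\varsigma\varepsilon_2,
$$
where $s,\varsigma>0$ and $\varepsilon_1,\varepsilon_2$ are independent standard normal variables. The MF family is the case $\rho=0$. Up to a constant, ${\rm KL}(Q,\Pi_\alpha)$ equals
$$
\mathcal F(Q)=\alpha\,\mathbb E_Q\Lambda+\tfrac12(\nu^2+\nu'^2+s^2+\rho^2+\varsigma^2)-\log(s\varsigma).
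$$

Put $k=(H_n)_{22}\asymp n$ and $\lambda=(H_n)_{12}/k\asymp1$, so that $\zeta_n=k\lambda^2$. Then
$$
q=k\,\Xi^2+h_n(\beta-\hat\beta)^2,\qquad\Xi=B-\hat B+\lambda(\beta-\hat\beta).
$$
Write $\bar\beta=\mathbb E_Q\beta$ and $\beta=\bar\beta(1+s\varepsilon_1+\chi)$. The variable $\chi$ is orthogonal to $1$, $\varepsilon_1$ and $\varepsilon_2$, and has variance $e^{s^2}-1-s^2$. Thus
$$
\Xi=\mathbb E_Q\Xi+\varsigma\varepsilon_2+(\rho+\lambda\bar\beta s)\varepsilon_1+\lambda\bar\beta\chi,\tag{16}
$$
$$
\mathbb E_Qq=q(\mathbb E_Q\theta)+k\varsigma^2+k(\rho+\lambda\bar\beta s)^2+\zeta_n\bar\beta^2(e^{s^2}-1-s^2)+h_n\bar\beta^2(e^{s^2}-1).\tag{17}
$$
For $s\le1$, the $L^2$ and $L^4$ norms of $\chi$ are both of order $s^2$. Hence $\mathbb E_Qq^2\le C(\mathbb E_Qq)^2$. By (3), $\mathbb E_Q\Lambda=\frac12\mathbb E_Qq+o(1)$ uniformly when $s\le1$ and $\mathbb E_Qq$ is bounded.

*Localization.* Let $s_*=\min(h_n^{-1/2},n^{-1/4})$ for BN and $s_*=n^{-1/2}$ for MF. Consider the law with $\mathbb E_Q\theta=\hat\theta$, $s=s_*$ and $\varsigma=n^{-1/2}$, taking $\rho=-\lambda\bar\beta s$ in the BN case. By (17), it shows that
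$$
\inf\mathcal F\le C-\log(s_*n^{-1/2}).
$$

For an arbitrary $Q$, let $y=\mathbb E_Q\sqrt q$. Integrating against ${\rm sign}\,\varepsilon_2$ and ${\rm sign}\,\varepsilon_1$ gives
$$
\mathbb E_Q|\Xi|\ge c\varsigma,\qquad\mathbb E_Q|\beta-\hat\beta|\ge ce^\nu s .
$$
When $\rho=0$ it also gives $\mathbb E_Q|\Xi|\ge ce^\nu s$.

Next let $\psi={\rm sign}(|\varepsilon_1|-z_0)$, where $z_0$ is the median of $|\varepsilon_1|$. Since $\cosh x-x^2/2$ increases with $|x|$,
$$
\mathbb E_Q|\Xi|\ge\mathbb E_Q[\psi\,\Xi]=\lambda e^\nu\,\mathbb E[\psi\cosh(s\varepsilon_1)]\ge ce^\nu s^2 .
$$
In both families, therefore, $\varsigma\le Cyn^{-1/2}$ and $s\le Cs_*(1+y)e^{|\nu|}$. By (3),
$$
\mathcal F(Q)+\log(s_*n^{-1/2})\ge cy-2\log(1+y)+\nu^2/2-|\nu|-C .
$$
So an approximate minimizer has $y+|\nu|\le C$, and hence $s\le Cs_*$ and $\varsigma\le Cn^{-1/2}$. Jensen's inequality gives $q(\mathbb E_Q\theta)\le y^2$. Then (16) gives $|\rho+\lambda\bar\beta s|\le Cn^{-1/2}$. Thus $\mathbb E_Qq\le C$.

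*Minimization.* On the set $\{s\le Cs_*,\ \mathbb E_Qq\le C\}$, we have $\mathbb E_Q\theta=\theta_0+o(1)$ and $s,\rho,\varsigma=o(1)$. With $\omega=\beta_0^2s^2$, uniformly on this set,
$$
\mathcal F={\rm const}+\frac\alpha2\Big[q(\mathbb E_Q\theta)+k\varsigma^2+k(\rho+\lambda\bar\beta s)^2+h_n\omega+\frac{\zeta_n\omega^2}{2\beta_0^2}\Big]-\log\varsigma-\frac12\log\omega+o(1).
$$
For BN, the third term in brackets can be made zero by the choice of $\rho$. For MF it equals $\zeta_n\omega+o(1)$, and the last term in brackets is $o(1)$.

In either case the leading expression is minimized at $\mathbb E_Q\theta=\hat\theta$, $\varsigma^2=1/(\alpha k)$ and the value $\omega=\omega_n$ in (2). This point belongs to the set if $C$ is large. By convexity in $\omega$, the excess over the minimum is at least
$$
\frac\alpha2q(\mathbb E_Q\theta)+\frac12\Big(\frac\omega{\omega_n}-1-\log\frac\omega{\omega_n}\Big).
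$$
So every approximate minimizer has $q(\mathbb E_Q\theta)\to0$ and $\omega/\omega_n\to1$.

Together with $\mathbb E_Qq\le C$ and Lemmas 3.3 and 3.4, this proves (a). The credible interval for $\beta$ has endpoints
$$
e^{\nu\pm zs}=\bar\beta\pm z\sqrt{\omega_n}\,(1+o(1)).
$$
Since $h_n\omega_n\le1/\alpha$, (b) follows from (a). ∎

### B.3. Proof of Proposition 4.1

Apply (5) at the largest and smallest coordinates of $\mu$. By (4),
$$
\mu_{\max}\le\tanh(\beta_0\mu_{\max}+B_0)+o(1),\qquad\mu_{\min}\ge\tanh(\beta_0\mu_{\min}+B_0)-o(1).
$$
Both are positive, so $\mu_i\to t$ uniformly in $i$. Since $\|AP\|\to0$, (7) and Lemma A.2(c) give $PA\mu=tPR+o(\sqrt{N_n})$. Hence, with $u_2'=u_2+\bar mu_1$,
$$
w_u=u_1tPR+u_2'\mathbf 1+o(\|u\|_n).
$$

Put $v=1-t^2$. In operator norm, $D=vI+o(1)$ and $T=I-\beta_0v\mathbf 1\mathbf 1^\top/n+o(1)$. All but one of the eigenvalues of $M$ are uniformly $o(1)$. So ${\rm tr}(M^2T^{-k})=\mathsf f_n+o(N_n)$ for $k=0,1,2$. Up to factors $1+o(1)$, uniformly in $u$, the three forms in (1) are therefore
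$$
\begin{aligned}
&(\mathsf s_n+\mathsf f_n)u_1^2+nv\,u_2'^2,\\
&(\mathsf s_n+2\mathsf f_n)u_1^2+nv(1-\beta_0v)\,u_2'^2,\\
&(\mathsf s_n+\mathsf f_n/2)u_1^2+nv(1-\beta_0v)^{-1}u_2'^2 .
\end{aligned}
$$
This gives the formulas for $h_n$, $\kappa_n$ and $\iota_n$.

Let $W_1=t(PR)^\top\xi$ and $W_2=Z^\top\xi$. With $\lambda$ as in B.2, we have $A\mu-\lambda\mathbf 1=tPR+o(\sqrt{N_n})$. Lemmas 3.4 and A.3(a) then give
$$
\hat\beta-\beta_0=\frac{\sum_i(m_i-\lambda)\xi_i}{h_n}+o_p(N_n^{-1/2})=\frac{W_1+W_2}{\mathsf s_n+\mathsf f_n}+o_p(N_n^{-1/2}).
$$

The fitted residuals sum to zero, so $R$ may be replaced by $PR$ in the numerator of $\check\beta$. The vector $\Delta=(\hat\beta-\beta_0)m+(\hat B-B_0)\mathbf 1$ has $|\Delta|=O_p(1)$ by Lemmas 3.3 and 3.4. The $i$th fitted residual is $\xi_i-v_i\Delta_i+O(\Delta_i^2)$. Moreover,
$$
\sum_i(PR)_i^2(v_i-v)^2=o_p(N_n),\qquad(PR)^\top m=tS_n+o_p(N_n),\qquad\bar X=t+o_p(1).
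$$
So the numerator is $W_1-\mathsf s_n(\hat\beta-\beta_0)+o_p(\sqrt{N_n})$, and the denominator is $(2\mathsf s_n+\mathsf f_n)(1+o_p(1))$. It follows that
$$
\check\beta-\beta_0=\frac{2W_1+W_2}{2\mathsf s_n+\mathsf f_n}+o_p(N_n^{-1/2}).
$$
By (13), $2W_1+W_2$ is asymptotically normal with variance $4\mathsf s_n+2\mathsf f_n$. The asymptotic variance of $\check\beta$ is thus $2/(2\mathsf s_n+\mathsf f_n)\sim1/\iota_n$.

All estimates are locally uniform in $\theta_0$, and $t$ is continuous in $\theta_0$. So for $\check\beta$, the limit superior of the maximal risk in Theorem 3.1 is at most $1+o(1)$ as $\delta\to0$. ∎

### B.4. Proof of Proposition 4.2

Let $G$ consist of a triangle on $\{1,2,3\}$ and a clique of size $L$, with vertex $3$ joined to four clique vertices. Let $\bar d$ be its average degree. Take $B_0=\frac12\log2$ and $\beta_0=J\bar d$, so that each edge has coupling $J$.

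For $u=(\bar d,-a)$, the score of one copy in the direction $u$ is $\sum_iK_i$, where
$$
K_i=\Big(\sum_{j\sim i}X_j-a\Big)\xi_i .
$$
Let $V$ and $H$ be the score covariance and the expected negative Hessian of one copy. Then $u^\top Vu=\mathbb E(\sum_iK_i)^2$ and $u^\top Hu=\sum_i\mathbb EK_i^2$. We choose $J$, $a$ and $L$ so that $u^\top Vu>2u^\top Hu$.

First let $L\to\infty$ with $J$ and $a$ fixed. The probability that some clique spin is $-1$ is at most
$$
\sum_{k=1}^L\binom Lke^{-2Jk(L-k)-2B_0k+8J},
$$
which is exponentially small in $L$. When all clique spins are $+1$, their $\xi_i$ are exponentially small. Always $\sum_i|K_i|=O(L^2)$. So it suffices to treat the triangle with the clique frozen at $+1$.

With $\epsilon=e^{-4J}$, the weights of $(x_1,x_2,x_3)$ are as follows, up to exchanging $x_1$ and $x_2$.

| $+++$ | $-++$ | $--+$ | $---$ | $++-$ | $-+-$ |
|---|---|---|---|---|---|
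| $1$ | $\epsilon/2$ | $\epsilon/4$ | $\epsilon^2/8$ | $\epsilon^3/2$ | $\epsilon^3/4$ |

Expanding the square gives
$$
u^\top(V-2H)u=-\mathbb E(K_1-K_2)^2-\mathbb EK_3^2+2\,\mathbb E[(K_1+K_2)K_3].
$$
At $-++$ we have $K_1=-2(2-a)/(1+\epsilon/2)$ and $K_2=-2a/3$. Choose $a=3/2+O(\epsilon)$ to make these equal. Then $K_1=K_2$ whenever $x_3=1$ or $x_1=x_2$. Hence $\mathbb E(K_1-K_2)^2=O(\epsilon^3)$.

Unless $x_1=x_2=-1$, the weight of a state times $|\xi_3|$ is $O(\epsilon^3)$. At the two remaining states:

- At $--+$, we have $K_1=K_2=2+O(\epsilon)$ and $K_3=\epsilon/2+O(\epsilon^2)$.
- At $---$, we have $K_1=K_2=O(\epsilon)$ and $K_3=-1+O(\epsilon)$.

The total weight is $1+O(\epsilon)$. Therefore
$$
u^\top(V-2H)u=-\frac{\epsilon^2}8+2\cdot\frac\epsilon4\cdot4\cdot\frac\epsilon2+O(\epsilon^3)=\frac78\epsilon^2+O(\epsilon^3).
$$
Fix $J$ and then $L$ large enough that $u^\top(V-2H)u>0$ for $G$.

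The matrix $H$ is positive definite because the $m_i$ are not constant. On $k$ independent copies of $G$, the classical central limit theorem and law of large numbers replace Lemma 3.3, with $kH$ and $kV$ in place of $H_n$ and $V_n$. The proofs of Lemma 3.4 and Theorem 3.2(c) then apply unchanged. The $\Pi_{1/2}$-interval for $(Hu)^\top\theta$ has limiting coverage
$$
2\Phi\Big(z\sqrt{2u^\top Hu/u^\top Vu}\Big)-1<2\Phi(z)-1 .
$$
∎
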